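# THE EXACT COMMUNICATION COST OF FEDERATED MULTI-ARMED BANDITS AND THE VALUE OF UNCOORDINATED EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a federated multi-armed bandit (FMAB), $N$ heterogeneous agents seek the best of $M$ arms, where an arm's value is the average of its local means. This paper determines how many bits they must exchange to attain a prescribed regret under a prescribed degree of coordination. The answer is a single-letter rate–distortion formula in the empirical distributions of the local reward gaps. For large systems with $\log M=o(N)$, it is exact up to $o(NM)$ bits at every regret level above the Lai–Robbins constant. An anytime algorithm attains it without knowing the distributions: the agents agree on offsets and then explore by running private random walks. The formula also quantifies the value of uncoordinated exploration. For distributions with a bounded density, it halves the leading communication cost near the Lai–Robbins constant. On a simple family of instances it needs $\log_2M+\mathcal O(1)$ bits, whereas attaining the same regret with the agents' pull counts within a factor of two requires $\Omega(NM)$ bits.

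***Index Terms—*** Federated learning, multi-armed bandit, communication complexity, rate–distortion theory

## 1. INTRODUCTION

A bandit learner must keep pulling apparently inferior arms until it has enough evidence against them. Lai and Robbins [1] identified the exact asymptotic cost of this exploration. In the FMAB problem the evidence is divided among agents with different reward distributions, and no agent can recognize the best arm alone. Exploration then costs communication as well as regret.

Yan *et al.* [2] proposed letting the agents pull the same arm different numbers of times, and argued that this *uncoordinated exploration* is beneficial. Regret alone cannot show such a benefit for Gaussian rewards of equal variance, because the optimal allocation is equal across agents. We show that the benefit lies in communication, and we compute it exactly.

### 1.1. Related Works

**Homogeneous multi-agent bandits.** When all agents have the same means, the Lai–Robbins constant is attainable with finite expected communication [3]. Salgia and Zhao [4] give order-optimal bit counts for homogeneous linear bandits.

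**FMAB.** Logarithmic regret under heterogeneity was obtained in [5, 6]. The FedUCB-UE algorithm [2] exchanges estimates and pull counters periodically. Its analysis assumes a conjecture that the counters stay within a factor of two. Réda *et al.* [7] proved the instance-dependent regret lower bound. Shidani and Vakili [8] matched it up to a constant factor, using a known horizon and about two rounds of real-valued messages. Zhang *et al.* [9] reduced the number of bits while retaining order-optimal regret. These works do not determine the number of bits needed for a given regret constant.

**Techniques.** Combining local likelihood-ratio walks through local thresholds is known in decentralized testing of simple hypotheses [10]. Certifying a global condition by silence is standard in distributed monitoring [11]. We also use channel simulation [12], the rectangle property of protocols [13], and a convexification argument of Shapley–Folkman type [14].

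### 1.2. Our Contribution

**C1)** We define a rate–regret function $\Phi$ and give an anytime algorithm that uses $N\Phi+o(NM)$ expected bits over its entire lifetime. It transmits no counters (Theorem 1).

**C2)** We prove a matching converse, which allows arbitrary interaction, shared randomness, and a known horizon (Theorem 2).

**C3)** We derive the trade-off between coordination and communication near the Lai–Robbins constant, and an exponential separation between uncoordinated and coordinated exploration (Corollaries 1 and 2).

## 2. PRELIMINARIES

In each round, each agent $i\in[N]$ pulls one arm $m\in[M]$ and receives an independent reward from a fixed $1$-sub-Gaussian law with mean $\mu_{i,m}$. An instance is *Gaussian* if all these laws are normal with unit variance. We write $\langle y_i\rangle\triangleq\frac1N\sum_iy_i$ and $\lg\triangleq\log_2$. Information is measured in bits.

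The best arm $a^*$ maximizes $\langle\mu_{i,m}\rangle$ and is assumed unique. The local and global gaps are
$$d_{i,m}\triangleq\mu_{i,a^*}-\mu_{i,m},\qquad \Delta_m\triangleq\langle d_{i,m}\rangle .$$
The *profile* $P_m$ of arm $m$ is the empirical law of $d_{1,m},\dots,d_{N,m}$. Sums over $m$ exclude the best arm. If $n_{i,m}(T)$ counts pulls, the regret and the Lai–Robbins constant are
$$R(T)\triangleq\sum_{i,m}\Delta_m\mathbb E[n_{i,m}(T)],\qquad \Lambda(\mu)\triangleq\sum_m\frac2{\Delta_m}.$$
Let $\mathcal E(\Delta)$ be the set of instances with $|\mu_{i,m}|\le1$, $|d_{i,m}|\le1$, and $\Delta_m\ge\Delta$ for all $m\ne a^*$.

**Communication.** Between rounds, agents may broadcast finite binary strings through a server. They have private randomness and a shared random variable $\omega$. The transcript $\Pi_T$ lists the messages up to round $T$, with their senders and times. The cost $C(T)$ is its expected length under a prefix-free code, which may depend on $T$ and $\omega$. Information carried by timing is therefore charged.

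**Consistency.** An algorithm is *consistent* if $R(T)=o(T^\alpha)$ for every $\alpha>0$ on every Gaussian instance. Such algorithms satisfy $\liminf R(T)/\log T\ge\Lambda(\mu)$ on these instances [7]. An algorithm is *$c$-efficient at $\mu$* if $\limsup R(T)/\log T\le c\Lambda(\mu)$.

**Coordination.** An algorithm is *$\rho$-coordinated* if, on every Gaussian instance, for all $m\ne a^*$ and $\delta>0$,
$$\mathbb P\Big\{\max_in_{i,m}(T)>(1+\rho+\delta)\min_in_{i,m}(T)\Big\}\to0 .$$
Synchronized exploration has $\rho=0$, the conjecture of [2] corresponds to $\rho=1$, and $\rho=\infty$ means no restriction.

We fix $c>1$ and $\Delta\in(0,1]$. Constants in $\mathcal O(\cdot)$ depend only on these two numbers, and those in $\mathcal O_\gamma(\cdot)$ may also depend on $\gamma$.

## 3. FEDRW-UE ALGORITHM

Section 3.1 describes the federated random walk algorithm with uncoordinated exploration (FedRW-UE). Section 3.2 explains how its messages are chosen.

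### 3.1. FedRW-UE Algorithm

The algorithm has a small parameter $\gamma\le1/8$, with $1/\gamma$ an integer. It runs in epochs $k=0,1,\dots$, each using fresh samples and randomness. Epoch $0$ is designed to last forever, and later epochs are a fallback. Put $\delta_k\triangleq(NM)^{-2}e^{-k^2}$, $h_0\triangleq\gamma^2$, and $h_k\triangleq2^{-k}$ for $k\ge1$.

**Phase 1. Initialization.** Each agent pulls each arm $\lceil8h_k^{-2}\log(2NM/\delta_k)\rceil$ times. It clips the sample mean to $[-2^k,2^k]$ and rounds it to the nearest multiple $\hat\mu_{i,m}$ of $h_k$. If all $|\mu_{i,m}|\le2^k$, then with probability at least $1-\delta_k$ the estimates are *accurate*: $|\hat\mu_{i,m}-\mu_{i,m}|\le h_k$ for all $i,m$.

**Phase 2. Communication.** The agents agree on a *contract*. It consists of a leader arm $a$ and, for each $m\ne a$, offsets $b_{i,m}$ and speeds $v_m,u_m$ with
$$\bar b_m\triangleq\langle b_{i,m}\rangle>0,\qquad 0<v_m\le u_m\le(1+\rho)v_m .$$
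Write $x_{i,m}\triangleq\hat\mu_{i,a}-\hat\mu_{i,m}$. Section 3.2 gives the contract for $k=0$.

For $k\ge1$, all estimates are broadcast and $a$ maximizes their average. Let $g_m\triangleq\langle x_{i,m}\rangle$. If some $g_m<8h_k$, the epoch ends. Otherwise $b_{i,m}=x_{i,m}-g_m/2$ and $u_m=v_m=g_m/4$.

**Phase 3. Local exploration.** A *probe* of arm $m$ consists of $1/\gamma$ pulls of $a$ and one pull of $m$. Its outcome is the average reward from $a$ minus the reward from $m$, and has variance proxy $\sigma^2=1+\gamma$. Agent $i$ maintains the walk
$$W_{i,m}(n)\triangleq(\text{sum of its first $n$ probe outcomes for arm }m)-nb_{i,m}.$$
Draw a shared $\xi$ uniformly from $[1-2\gamma,1-\gamma]$, and set
$$\ell_m(j)\triangleq\frac{(1+\gamma)^2j}{2N\bar b_m},\qquad A_m\triangleq\frac{\log(NM/\delta_k)}{\gamma v_m},\qquad \bar n_m(j)\triangleq\Big\lceil\frac{\ell_m(j)+A_m}{\xi v_m}\Big\rceil .$$
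A walk *fails* when $W_{i,m}(n)<\xi v_mn-A_m$. In block $j=1,2,\dots$, each agent extends each of its walks until it fails or
$$\min\{W_{i,m}(n),\ \xi u_mn-A_m\}\ge\ell_m(j).\tag{1}$$
One of these events occurs by $n=\bar n_m(j)$. The block lasts $\lceil e^j\rceil+(1+1/\gamma)\sum_{m\ne a}\bar n_m(j)$ rounds, and unused rounds are spent on $a$. At its end, every agent with a failed walk broadcasts an alarm, which ends the epoch.

**Algorithm 1: FedRW-UE**
```
for epoch k = 0, 1, ... do
    Estimate the local means
    Agree on a contract; if none is formed, go to the next epoch
    for block j = 1, 2, ... until an alarm is broadcast do
        Agent i: probe each arm m ≠ a until (1) holds or its walk fails
        Agent i: pull a for the rest of the block
        Agent i: broadcast an alarm if one of its walks has failed
```

### 3.2. Transmitting the Offsets

With a correct leader, the walk of agent $i$ has drift $d_{i,m}-b_{i,m}$. An agent whose local evidence is weak therefore explores for longer, without being told to. This correction allows the offsets to be coarse, so we choose them by lossy compression.

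Write $h=h_0$ and $b_0\triangleq\gamma\Delta^2/8$, and define the grids $\mathcal X\triangleq h\mathbb Z\cap[-2,2]$ and $\mathcal B\triangleq h\mathbb Z\cap[-2/\gamma,2]$. A *grid scheme* consists of a speed $v\in[h,2]$, a channel $V(b|x)$ from $\mathcal X$ to $\mathcal B$ supported on $x-2h-b\ge v$, and a law $q\ge\gamma/|\mathcal B|$ on $\mathcal B$. Put $u\triangleq\min\{(1+\rho)v,3/\gamma\}$. For $x\sim P$ and $b\sim V(\cdot|x)$, define
$$\mathrm{rate}(P)\triangleq\mathbb E\,\mathrm{KL}(V(\cdot|x)\|q),\qquad \mathrm{pulls}(P)\triangleq\frac{\mathbb E[1/\min\{x-2h-b,u\}]}{2\,\mathbb E[b]}.\tag{2}$$
For a finite mixture of grid schemes, both quantities are averaged over the components.

The contract of epoch $0$ is formed in three steps.

1. A pilot group of $s=\lceil\sqrt{N\log M}\rceil$ agents, drawn uniformly with replacement using $\omega$, broadcasts its estimates. The leader $a$ maximizes the pilot average. Let $\hat P_m$ be the pilot's empirical law of $x_{i,m}$, with mean $\hat\Delta_m$. If some $\hat\Delta_m<\Delta/2$, the epoch ends.

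2. By a fixed rule, the agents choose for each $m\ne a$ a mixture of grid schemes, each with $\mathbb E[b]\ge b_0$ under $\hat P_m$. The choice minimizes $\sum_{m\ne a}\mathrm{rate}(\hat P_m)$ to within one bit, subject to
$$\sum_{m\ne a}\hat\Delta_m\,\mathrm{pulls}(\hat P_m)\le(c-\sqrt\gamma)\sum_{m\ne a}2/\hat\Delta_m.\tag{3}$$
If this is infeasible, the epoch ends. Otherwise $\omega$ selects a component $(v_m,u_m,V_m,q_m)$ of each mixture.

3. Independently, each agent $i$ conveys offsets $(b_{i,m})_m\sim\bigotimes_mV_m(\cdot|x_{i,m})$. If some $\bar b_m<b_0/2$, the epoch ends.

Step 3 uses the following result of [12], with reference law $q=\bigotimes_mq_m$. Given a shared i.i.d. sequence from a law $q$ on a finite set, a sender can select an entry with any prescribed law $V\ll q$. Its index has a prefix-free encoding of expected length at most
$$\mathrm{KL}(V\|q)+2\lg(1+\mathrm{KL}(V\|q))+\mathcal O(1).\tag{4}$$

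## 4. THEORETICAL GUARANTEE

Section 4.1 defines the rate–regret function and Section 4.2 states the main theorems. Sections 4.3 and 4.4 prove them.

### 4.1. The Rate–Regret Function

Let $X\sim P$ take values in $[-1,1]$ and have positive mean. A *scheme* for $P$ is a random variable $B$, jointly distributed with $X$, and a number $v>0$, such that $X-B\ge v$ almost surely and $\mathbb EB>0$. Its rate is $I(X;B)$ and its cost is
$$\frac{(\mathbb EX)^2}{4\,\mathbb EB}\;\mathbb E\left[\frac1{\min\{X-B,(1+\rho)v\}}\right].\tag{5}$$
Let $\Psi(P;c,\rho)$ be the infimum of the average rate over finite mixtures of schemes with average cost at most $c$. Allocating regret among the arms gives
$$\Phi(\mu;c,\rho)\triangleq\inf\Big\{\sum_m\Psi(P_m;c_m,\rho):\ \sum_m\frac{2c_m}{\Delta_m}\le c\Lambda(\mu)\Big\}.$$

Both functions are convex and nonincreasing in $c$. For $w<\mathbb EX/2$, consider the *rounding scheme* $v=\mathbb EX/2$, $B=w\lfloor X/w\rfloor-v$. Its cost is at most $(1-2w/\mathbb EX)^{-1}$ and its rate is at most $\lg(2/w+2)$. On $\mathcal E(\Delta)$, cost $2$ is therefore attainable at rate $r_0\triangleq\lg(8/\Delta+2)$, and $\Phi=\mathcal O(M)$ for every $c>1$. Convexity then gives
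$$|\Phi(\mu;c+t,\rho)-\Phi(\mu;c,\rho)|=\mathcal O(|t|M)\qquad\text{for }|t|\le(c-1)/4.\tag{6}$$

### 4.2. Communication Bounds

**Theorem 1** *Let $N,M\to\infty$ with $\log M=o(N)$, and let $\gamma\to0$ sufficiently slowly. FedRW-UE is $\rho$-coordinated. On every instance it has regret of order at most $\log T$ and almost surely stops communicating. For all large $N,M$, it is $c$-efficient at every $\mu\in\mathcal E(\Delta)$, and uniformly in such $\mu$ and in $\rho\in[0,\infty]$,*
$$\sup_TC(T)\le N\,\Phi(\mu;c,\rho)+o(NM).$$

A converse must involve a class of instances, since a single instance can be built into an algorithm. Let $\mathcal S(\mu)$ consist of the Gaussian instances in which the best arm of $\mu$ has local means $0$ and, separately for each other arm, the local gaps of $\mu$ are permuted among the agents. All members have the same best arm, global gaps, and profiles.

**Theorem 2** *Let $\mu\in\mathcal E(\Delta)$ have at most $G$ atoms in each profile. Consider a consistent, $\rho$-coordinated algorithm that is $c$-efficient throughout $\mathcal S(\mu)$. It may know $T$ and $\mathcal S(\mu)$. For all $N,M\ge2$,*
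$$\liminf_{T\to\infty}\frac1{|\mathcal S(\mu)|}\sum_{\mu'\in\mathcal S(\mu)}C_{\mu'}(T)\ \ge\ N\,\Phi(\mu;c,\rho)-\mathcal O\big(M(G\log N+\sqrt N)\big).$$

The two theorems match whenever $G=o(N/\log N)$. Every instance is close to one of this kind. Round its local gaps down to multiples of $w=1/\lceil\sqrt N\rceil$, so that $G=\mathcal O(\sqrt N)$. A scheme for a rounded profile is also a scheme for the original one, with the same rate and with cost larger by a factor of at most $1+\mathcal O(w)$. By (6), rounding lowers $N\Phi$ by at most $\mathcal O(M\sqrt N)$.

### 4.3. Proof of Theorem 1

We first analyze Phase 3. Call a contract *sound* if $a=a^*$ and $d_{i,m}-b_{i,m}\ge v_m$ for all $i$ and $m\ne a$.

**Lemma 1** *Fix a contract with $\bar b_m,v_m,u_m\in[1/Q,Q]$. Let $J\le\infty$ be the block in which an alarm occurs.*

*(a) In $T$ rounds, each arm $m\ne a$ is pulled at most $Q^2(1+\log T)+\mathcal O_\gamma(NQ^2\log(NM/\delta_k))$ times in total. If $J=\infty$, the ratio of any two agents' counts for it has limit superior at most $1+\rho$.*

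*(b) If $a\ne a^*$, the phase has expected duration $\mathcal O_\gamma(MQ^2\log(NM/\delta_k))$.*

*(c) If the contract is sound, then $\mathbb P(J<\infty)\le\delta_k$. The expected total number of pulls of $m$, divided by $\log T$, has limit superior at most*
$$(1+\mathcal O(\gamma))\,\frac{\langle1/\min\{d_{i,m}-b_{i,m},u_m\}\rangle}{2\bar b_m}.$$

*(d) $\mathbb E[\lg^2J;\,J<\infty]=\mathcal O_\gamma(\log^2(NMQ/\delta_k))$.*

*Proof.* We use two consequences of Ville's inequality for a centered walk $S_n$ with variance proxy $\sigma^2$. For $t,A>0$,
$$\mathbb P(\exists n:S_n\ge tn+A)\le e^{-2tA/\sigma^2},\qquad \mathbb P(\exists n'\ge n:|S_{n'}|\ge tn')\le2e^{-nt^2/(2\sigma^2)}.\tag{7}$$
The first bound holds trivially for $t\le0$ as well.

(a) At most $1+\log T$ blocks begin within $T$ rounds. During block $j\ge2$, each count lies between $(\ell_m(j-1)+A_m)/(\xi u_m)$ and $\bar n_m(j)$. The upper bound also holds for $j=1$. Both claims follow.

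(b) Take $m=a^*$, and let $-t_i$ be the drift of $W_{i,m}$. Since $a$ is suboptimal, $\sum_it_i\ge N\bar b_m$. If $J>j$, all $N$ independent walks reach $\ell_m(j)$. By (7),
$$\mathbb P(J>j)\le\prod_ie^{-2t_i\ell_m(j)/\sigma^2}\le e^{-(1+\gamma)j}.$$
Now sum the block lengths weighted by $\mathbb P(J\ge j)$.

(c) A failure requires a centered walk to fall below $-\gamma v_mn-A_m$. By (7), this has probability at most $\delta_k/(NM)$ per walk.

By the strong law, the first $n$ satisfying (1) is asymptotic to $\ell_m(j)/\min\{d_{i,m}-b_{i,m},\xi u_m\}$. The actual count is at most this $n$, and also at most $\bar n_m(j)$. The reverse Fatou lemma gives the claim.

(d) Let $\tau$ be the index at which a given walk fails, and let $D$ be its drift minus $\xi v_m$. Since $\xi$ is uniform, $\mathbb P(|D|\le n^{-1/3})\le2Qn^{-1/3}/\gamma$.

Suppose $|D|>n^{-1/3}$ and $n^{2/3}\ge2A_m$. Then $n<\tau<\infty$ forces $|S_{n'}|\ge n'n^{-1/3}/2$, at $n'=n$ if $D<0$ and at $n'=\tau$ if $D>0$. Hence, for such $n$,
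$$\mathbb P(n<\tau<\infty)\le2Qn^{-1/3}/\gamma+2e^{-n^{1/3}/16}.$$
A walk that fails in block $J\ge2$ satisfied (1) in block $J-1$, so $J\le1+2NQ^2\tau$. Take a union bound over the walks and integrate the tail. ∎

The next lemma shows that restricting to grid schemes loses little.

**Lemma 2** *Let $\mu\in\mathcal E(\Delta)$ and $1<c'\le c$, and let $\gamma$ be small. Suppose $|x_{i,m}-d_{i,m}|\le2h$ for all $i,m$, and let $\tilde P_m$ be the empirical law of $x_{i,m}$ over all agents. There are mixtures of grid schemes, each with $\mathbb E[b]\ge3b_0/2$ under $\tilde P_m$, such that*
$$\sum_m\mathrm{rate}(\tilde P_m)\le\Phi(\mu;c',\rho)+\mathcal O(\gamma M),\qquad \sum_m\Delta_m\,\mathrm{pulls}(\tilde P_m)\le(c'+\mathcal O(\gamma))\Lambda(\mu).$$

*Proof.* Choose mixtures within $\gamma M$ of the infimum $\Phi(\mu;c',\rho)$. Their costs satisfy $\sum_mc_m\le cM/\Delta$. The components of cost above $1/\gamma$ thus have total weight $\mathcal O(\gamma M)$, summed over the arms. Replace them by rounding schemes of cost at most $2$. This adds $\mathcal O(\gamma M)$ to the rate.

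Every component $(B,v)$ has $v\le\mathbb E[X-B]\le1$, so the last expectation in (5) is at least $1$. Its cost is at most $1/\gamma$, and therefore $\mathbb EB\ge2b_0$.

Let $U$ be a uniform agent, put $X=d_{U,m}$ and $x=x_{U,m}$, and generate $B$ from its conditional law given $X$. Define
$$b=h\lfloor\max\{B,-1/\gamma\}/h\rfloor-5h.$$
Then $\mathbb E[b]\ge\mathbb EB-6h\ge(1-\mathcal O(\gamma))\mathbb EB\ge3b_0/2$, and
$$x-2h-b\ge\min\{X-B,1/\gamma-1\}+h\ge v+h.$$

Take speed $v+h$, and let $V$ be the law of $b$ given $x$. Inputs of probability zero are sent to $-2/\gamma$. The numerator in (2) exceeds the last expectation in (5) by at most $2\gamma$. Hence $\mathrm{pulls}(\tilde P_m)$ is at most $(1+\mathcal O(\gamma))2/\Delta_m^2$ times the cost of the component.

Finally, let $q$ mix the law of $b$ with the uniform law on $\mathcal B$, with weights $1-\gamma$ and $\gamma$. By data processing, $\mathrm{rate}(\tilde P_m)\le I(x;b)+2\gamma\le I(X;B)+2\gamma$. ∎

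We now prove the theorem. Fix a small $\gamma$. Below, $o(1)$ refers to $N,M\to\infty$ and is uniform in $\mu$ and $\rho$.

*Encoding.* Except for alarms, the times and senders of all messages are determined by earlier messages and $\omega$. An alarm is encoded by its set of senders and by $J$, using $N+\mathcal O(1+\lg J)$ bits. A flag before each group of messages indicates whether the transcript continues. This gives a prefix-free code for every $T$.

*Fallback epochs.* Let $p_0$ be the probability that epoch $0$ ends. Let $k^*\ge1$ be the least index with $2^{k^*}\ge\max|\mu_{i,m}|$ and $10h_{k^*}\le\min_m\Delta_m$. For $k\ge k^*$, accurate estimates give a sound contract, so epoch $k$ ends with probability at most $2\delta_k$. Epoch $k\ge1$ is therefore reached with probability at most $p_0$, and with probability at most $2p_0\delta_{k-1}$ if $k>k^*$.

Lemma 1 applies in epoch $k\ge1$ with $Q=2^k$, and in epoch $0$ with $Q=\mathcal O_\gamma(1)$. All per-epoch bounds grow at most exponentially in $k$, so they are summable against these probabilities. The regret is thus logarithmic on every instance. Almost surely some epoch never ends, and by Lemma 1(b) its leader is $a^*$. Lemma 1(a) then gives $\rho$-coordination.

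On $\mathcal E(\Delta)$ we have $k^*=\mathcal O(1)$. The fallback epochs then contribute $\mathcal O(p_0M)$ to $\limsup R(T)/\log T$, and use $\mathcal O_\gamma(p_0NM)$ expected bits.

*Epoch $0$ on $\mathcal E(\Delta)$.* Since $s/\log M\to\infty$, Hoeffding's inequality and a union bound show that the following event has probability $1-o(1)$: the estimates are accurate, $a=a^*$, and $\max_m\|\hat P_m-\tilde P_m\|_1=o(1)$. Work on this event.

The three expectations in (2) have integrands bounded by $\mathcal O_\gamma(1)$, uniformly over grid schemes. They therefore differ by $o(1)$ between $\hat P_m$ and $\tilde P_m$. Also $\hat\Delta_m=(1+\mathcal O(\gamma))\Delta_m$. Hence the mixtures of Lemma 2 with $c'=c-2\sqrt\gamma$ are feasible in Step 2. By (3) and (6), the mixtures actually chosen satisfy
$$\sum_m\mathrm{rate}(\tilde P_m)\le\Phi(\mu;c,\rho)+\mathcal O(\sqrt\gamma M),\qquad \sum_m\Delta_m\,\mathrm{pulls}(\tilde P_m)\le(c-\sqrt\gamma+\mathcal O(\gamma))\Lambda(\mu).\tag{8}$$

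Given the selected components, the offsets are independent across agents. With probability $1-o(1)$, for all $m$, both $\bar b_m$ and $\langle1/\min\{x_{i,m}-2h-b_{i,m},u_m\}\rangle$ are within $o(1)$ of their means. A contract is then formed, and it is sound because $d_{i,m}\ge x_{i,m}-2h$. Thus $p_0=o(1)$.

By Lemma 1(a,b), the exceptional events add $o(M)$ to the coefficient of $\log T$. Since $\Lambda(\mu)\ge2(M-1)$, Lemma 1(c) and (8) give
$$\limsup_TR(T)/\log T\le(c-\sqrt\gamma+\mathcal O(\gamma)+o(1))\Lambda(\mu)\le c\Lambda(\mu).$$

By (4), the offsets cost $N\sum_m\mathrm{rate}(\tilde P_m)+\mathcal O_\gamma(N\log M)$ expected bits. On the exceptional event they cost $\mathcal O_\gamma(NM)$, which contributes $o(NM)$. The pilot costs $\mathcal O_\gamma(sM)$ bits, and an alarm costs $\mathcal O_\gamma(N+\log M)$ in expectation by Lemma 1(d). The total is $N\Phi+\mathcal O(\sqrt\gamma NM)+o(NM)$. Letting $\gamma\to0$ slowly completes the proof. ∎

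### 4.4. Proof of Theorem 2

We show that the transcript of any consistent algorithm implicitly specifies a contract. We may assume that $N$ exceeds any given constant, since otherwise the bound is trivial. Take $a^*=1$ and write $\mathcal S=\mathcal S(\mu)$.

**A limiting transcript.** For all $i$ and $m\ne1$, draw $x_{i,m}$ independently and uniformly from the atoms of $P_m$. Run the algorithm on Gaussian rewards with means $\mu_{i,1}=0$ and $\mu_{i,m}=-x_{i,m}$. Define the *efforts*
$$f_{i,m}\triangleq\frac{N\,n_{i,m}(T)}{2\log T}\in[0,\infty],$$
and let $z_i\triangleq(x_{i,m},f_{i,m})_{m\ne1}$. The vector $z=(z_i)_i$ lies in a compact metric space.

Fix $\omega$. A given transcript occurs exactly when each agent, on receiving the messages in that transcript, speaks and stays silent as the transcript prescribes. This is an intersection of $N$ independent events, one per agent. On it, $z_i$ depends only on agent $i$'s means, rewards, and randomness. Hence the conditional law $\nu_T$ of $z$ given $(\Pi_T,\omega)$ is a product over the agents.

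Choose a subsequence attaining the limit inferior in the theorem, along which $\nu_T$ converges in distribution to a random product measure $\nu$. From now on, $z$ is drawn from $\nu$. Its unconditional law is the weak limit of the laws at horizon $T$.

**Lemma 3** *Almost surely, if all efforts are finite, then for every $m\ne1$,*
$$\langle x_{i,m}\rangle>0,\qquad\langle1/f_{i,m}\rangle\le\langle x_{i,m}\rangle^2,\qquad\max_if_{i,m}\le(1+\rho)\min_if_{i,m}.\tag{9}$$

*Proof.* Fix a point $(x,f)$ with finite efforts at which $\langle1/f_{i,m}\rangle>\max\{\langle x_{i,m}\rangle,0\}^2$ for some $m$. If some column of $x$ has a nonpositive average, choose $m$ with the smallest average. There are $\theta\in\mathbb R^N$ and $\delta>0$ with
$$\langle\theta_i\rangle>\max\{\langle x_{i,m}\rangle,0\},\qquad\langle f_{i,m}\theta_i^2\rangle<1-2\delta .$$
Indeed, take $\theta_i$ proportional to $1/f_{i,m}$, or supported on an agent with zero effort. Raising each $\mu_{i,m}$ by $\theta_i$ makes $m$ the unique best arm. Let $\mathbb P$ and $\mathbb P'$ be the laws before and after this change.

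Let $F$ be the event that the efforts at horizon $T$ lie in a bounded open neighborhood of $f$ on which the second inequality persists. On $F$, arm $m$ is pulled only logarithmically often, so consistency gives $\mathbb P'(F)\le T^{-1+o(1)}$.

The log-likelihood ratio $\log(d\mathbb P/d\mathbb P')$ equals $K+Z$. Here $K=\frac12\sum_in_{i,m}(T)\theta_i^2$, which is at most $(1-2\delta)\log T$ on $F$, and $\mathbb Ee^{tZ-t^2K}=1$ for every $t$. Splitting according to whether $Z\le\delta\log T$, and taking $t=\delta/2$, gives
$$\mathbb P(F)\le T^{1-\delta}\mathbb P'(F)+T^{-\delta^2/4}\to0 .$$

By the portmanteau theorem, this neighborhood has probability zero in the limit. Countably many such neighborhoods cover all violating points, which proves the first two claims. Arm $1$ is then the unique best arm. The third claim follows from $\rho$-coordination and the portmanteau theorem. ∎

Because $\nu$ is a product measure, (9) must hold for every combination of the agents' possible states. The next lemma turns this requirement into offsets.

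**Lemma 4** *Let $D_i\subset[-1,1]$ be finite and nonempty, and let $\varphi_i:D_i\to(0,\infty)$. Suppose (9) holds for every selection $x_i\in D_i$, with efforts $\varphi_i(x_i)$. Then there are $\lambda,v>0$ and $b_1,\dots,b_N$ such that, for every selection,*
$$\langle b_i\rangle\ge\frac\lambda2-\frac1{2\lambda N^2},\qquad x_i-b_i\ge\frac1{2\lambda\varphi_i(x_i)}\ge v,\tag{10}$$
$$\Big\langle\frac1{\min\{x_i-b_i,(1+\rho)v\}}\Big\rangle\le\frac{2\lambda N}{N-1}\langle\varphi_i(x_i)\rangle.\tag{11}$$

*Proof.* Let $\psi_i(\lambda)\triangleq\max_{x\in D_i}\{1/\varphi_i(x)-2\lambda x\}$, and let $\lambda$ minimize the convex function $\lambda^2+\langle\psi_i(\lambda)\rangle$. Let $x_i^-$ and $x_i^+$ be the smallest and largest maximizers in $\psi_i(\lambda)$. The one-sided derivatives give $0<\langle x_i^-\rangle\le\lambda\le\langle x_i^+\rangle$.

Pass from $x^-$ to $x^+$ one agent at a time. Each step moves the average by at most $2/N$, so some selection of maximizers has $|\langle x_i\rangle-\lambda|\le1/N$. For that selection, (9) yields
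$$\lambda^2+\langle\psi_i(\lambda)\rangle\le(\langle x_i\rangle-\lambda)^2\le N^{-2}.$$
Put $b_i=-\psi_i(\lambda)/(2\lambda)$ and $v=1/(2\lambda\varphi_{\max})$, where $\varphi_{\max}=\max_{i,x}\varphi_i(x)$. This proves (10).

The $i$th term on the left of (11) is at most $2\lambda\max\{\varphi_i(x_i),\varphi_{\max}/(1+\rho)\}$. Let agent $i_0$ attain $\varphi_{\max}$. By (9), $\varphi_i\ge\varphi_{\max}/(1+\rho)$ for every $i\ne i_0$. Only the term of $i_0$ can therefore exceed $2\lambda\varphi_i(x_i)$, and its excess is at most the average of the other $N-1$ bounds. This proves (11). ∎

**Counting bits.** Let $\mathbb E^*$ and $H^*$ denote expectation and entropy given $x\in\mathcal S$. Under this conditioning, $x$ is uniform on $\mathcal S$. Put $\nu^*\triangleq\nu(\cdot\mid x\in\mathcal S)$, and define
$$r_m(\nu)\triangleq H(P_m)-\langle H_{\nu^*}(x_{i,m})\rangle,\qquad c_m(\nu)\triangleq\Delta_m^2\,\mathbb E_{\nu^*}\langle f_{i,m}\rangle .$$
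Efficiency and lower semicontinuity under weak convergence give
$$\sum_m2\,\mathbb E^*[c_m(\nu)]/\Delta_m\le c\Lambda(\mu).\tag{12}$$
In particular, efforts are almost surely finite on $\mathcal S$. By (9) and Jensen's inequality, $c_m(\nu)\ge1$.

At horizon $T$, the average code length is at least
$$H^*(\Pi_T\mid\omega)\ge\lg|\mathcal S|-\sum_{i,m}H^*(x_{i,m}\mid\Pi_T,\omega).$$
Each conditional entropy on the right is the unconditional expectation of a bounded continuous function of $\nu_T$, namely $\nu_T(\mathcal S)H_{\nu_T^*}(x_{i,m})/\mathbb P(x\in\mathcal S)$. It therefore converges along the subsequence. The type-class bound [15] gives $\lg|\mathcal S|\ge\sum_m[NH(P_m)-G\lg(N+1)]$. The limit inferior in the theorem is thus at least
$$N\sum_m\mathbb E^*[r_m(\nu)]-MG\lg(N+1).\tag{13}$$

**Extracting a scheme.** Fix $m$ and a realization $\nu$ with $\nu(\mathcal S)>0$, outside the null sets above. Consider the event that all of agent $i$'s efforts are finite. Let $D_i$ contain the values that $x_{i,m}$ takes with positive probability on this event. Let $\varphi_i(x)$ be the essential infimum of $f_{i,m}$ on this event when $x_{i,m}=x$. By independence and Lemma 3, these satisfy the hypothesis of Lemma 4.

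Draw $z\sim\nu^*$ and an independent uniform agent $U$, and put $X=x_{U,m}$ and $B=b_U$. Every member of $\mathcal S$ has profile $P_m$, so $X\sim P_m$. Moreover, $I(X;B)\le I(X;U)=r_m(\nu)$. There are two cases.

*Case 1: $\lambda\ge N^{-1/2}$.* By (10), $\mathbb EB\ge\lambda(1-1/N)/2$. By (10) and (11), $(B,v)$ is a scheme of cost at most $\alpha c_m(\nu)$, where $\alpha\triangleq(N/(N-1))^2$.

*Case 2: $\lambda<N^{-1/2}$.* By (10), $\langle1/f_{i,m}\rangle\le2\lambda+N^{-2}\le3/\sqrt N$. Hence $c_m(\nu)\ge\Delta^2\sqrt N/3\ge2$, and the rounding scheme of rate $r_0$ is available.

In both cases,
$$\Psi(P_m;\alpha c_m(\nu),\rho)\le r_m(\nu)+\frac{3r_0\,c_m(\nu)}{\Delta^2\sqrt N}.$$
Take $\mathbb E^*$, use the convexity of $\Psi$, and sum over $m$. With (12), this gives
$$\Phi(\mu;\alpha c,\rho)\le\sum_m\mathbb E^*[r_m(\nu)]+\mathcal O(M/\sqrt N).$$
Combining this with (6) and (13) proves the theorem. ∎

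## 5. THE VALUE OF UNCOORDINATED EXPLORATION

We evaluate the rate–regret function in two models.

**Model 1: profiles with a density.** Let $\mathsf h$ denote differential entropy.

**Corollary 1** *Let $P$ have a bounded density on $[-1,1]$ and mean $\Delta_P>0$. For all sufficiently small $\varepsilon$ and all $\rho\in[0,\infty]$,*
$$\Psi(P;1+\varepsilon,\rho)=\mathsf h(P)+\lg\frac1{\Delta_P}+\lg\frac1{\varepsilon+\min\{\rho,\sqrt\varepsilon\}}+\mathcal O(1),$$
*where the error is bounded by an absolute constant.*

To leading order, synchronized exploration needs $\lg(1/\varepsilon)$ bits per agent and arm, and uncoordinated exploration needs half as many. For $\varepsilon\le\rho\le\sqrt\varepsilon$, the cost is $\lg(1/\rho)$ and is set by the coordination requirement.

*Proof.* Rescale so that $\mathbb EX=1$. Given a scheme of cost $1+t$, put $Y=X-B$, $\tilde Y=\min\{Y,(1+\rho)v\}$, $y=\mathbb EY<1$, and $\tilde y=\mathbb E\tilde Y$. Then
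$$1+t=\big(\tilde y\,\mathbb E[1/\tilde Y]\big)\cdot\frac y{\tilde y}\cdot\frac1{4y(1-y)},$$
and each factor is at least $1$. Thus $y-\tilde y\le t$ and $\mathbb E[(\tilde Y-\tilde y)^2/\tilde Y]\le t\tilde y$.

By Cauchy–Schwarz and $v\le\tilde Y\le(1+\rho)v$, we have $\mathbb E|\tilde Y-\tilde y|\le\min\{\sqrt t,\rho\}$. The Laplace law maximizes entropy for a given absolute moment, so
$$I(X;B)\ge\mathsf h(X)-\mathsf h(Y)\ge\mathsf h(X)-\lg\big(2e(t+\min\{\rho,\sqrt t\})\big).$$
The right side is convex and decreasing in $t$, so the bound extends to mixtures.

For the upper bound, let $w=\frac13\max\{\varepsilon,\min\{\rho,\sqrt\varepsilon\}\}$. Take $Y$ uniform on $[\frac{1-w}2,\frac{1+w}2]$ and independent of $X$, with $B=X-Y$ and $v=\frac{1-w}2$.

If $w=\varepsilon/3$, the cost is at most $1/(1-w)\le1+\varepsilon$. Otherwise $Y\le(1+\rho)v$, and the cost is at most $1/(1-w^2)\le1+\varepsilon$. The rate is $\mathsf h(X-Y)-\lg w$. Finally, $\mathsf h(X-Y)\to\mathsf h(X)$, because the densities of $X-Y+\frac12$ are uniformly bounded, have uniformly bounded support, and converge in $L^1$. ∎

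**Model 2: two types of agents.** Let $N$ be even. Let $\mathcal C\subset\mathcal E(3/4)$ contain the instances in which each suboptimal arm has local gap $1/2$ at half of the agents and $1$ at the others.

**Corollary 2** *For all large $N$ and $M$, there is a consistent anytime algorithm that is $3/2$-efficient on $\mathcal C$ and has $\sup_TC(T)\le\lg M+\mathcal O(1)$ there. Every consistent, $1$-coordinated algorithm that is $3/2$-efficient on $\mathcal C$ has $\liminf_T\sup_{\mathcal C}C(T)\ge0.04\,N(M-1)$.*

*Proof.* Modify Phase 2 of epoch $0$ as follows. Agent $1$ announces its empirically best arm as the leader, and all agents use $b_{i,m}=0.275$, $v_m=0.225$, and $u_m=0.725$. Accurate estimates make this contract sound, so $p_0\le2(NM)^{-2}$.

The cost (5) of this contract is below $1.49$. For a small fixed $\gamma$, Lemma 1 and the analysis of the fallback epochs give consistency and $3/2$-efficiency. The fallback epochs use $\mathcal O(1)$ expected bits. So does the alarm of epoch $0$, by Lemma 1(d) and Cauchy–Schwarz.

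For the lower bound, rescale so that $X$ is uniform on $\{1,2\}$, and consider a scheme with $\rho=1$. Let $p=\mathbb P(B>1-v)$. Every such value of $B$ reveals that $X=2$, so $I(X;B)\ge p$.

With $y=\mathbb E[X-B\mid X=1]$, we have $\mathbb EB\le1+p-(v+y)/2$ and
$$\mathbb E\Big[\frac1{\min\{X-B,2v\}}\Big]\ge\frac1{4v}+\frac1{2y}\ge\frac{(1/2+1/\sqrt2)^2}{v+y}.$$
Since $(v+y)\,\mathbb EB\le(1+p)^2/2$, the cost is at least $1.63/(1+p)^2$.

A scheme of cost $t$ therefore has rate at least $\sqrt{1.63/t}-1$. This bound is convex and decreasing, and all gaps are equal, so $\Phi(\mu;3/2,1)\ge0.042(M-1)$. Apply Theorem 2 with $G=2$. ∎

## 6. CONCLUSIONS

The communication cost of a large FMAB system is a rate–distortion function of its heterogeneity. Private random walks with compressed offsets attain this function, and the transcript of every consistent algorithm implicitly contains such offsets. Uncoordinated exploration saves communication because each agent can compensate locally for what it did not transmit.

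The results concern the coefficient of $\log T$ in the regret, use shared randomness, and are exact only as $N$ and $M$ grow. The exact trade-off for a fixed number of agents, and its extension to personalized objectives, remain open.
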